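# Iterative Mahalanobis outlier deletion and minimax covariance estimation under moment equivalence

Claude

*Autonomous unpublished manuscript*

***Abstract*— We analyse iterative outlier deletion in arbitrary dimension $d$. The data are $N$ i.i.d. vectors whose centred projections have $L_p$ norm at most $L$ times their $L_2$ norm, for some $2<p\le4$. Delete the point of largest Mahalanobis distance, update the mean and covariance, and do this $d+1$ times. We prove that the remaining covariance has relative error $O(L^2(d/N)^{1-2/p})$ whenever this quantity is small. The failure probability is any prescribed power of $1/(2d)$, and the constants depend only on $p$ and on that power. For $L\ge2$ the rate is minimax. The method uses neither $p$ nor $L$ and takes $O(Nd^2)$ operations. For the version with a fixed threshold multiplier, we find the order of the smallest multiplier that prevents collapse throughout the class. The proofs rest on an inequality valid for all subsamples at once, which also removes the logarithmic factor from Tikhomirov's bound on heavy-tailed sample covariance matrices.**

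## I. Introduction

Ranta, Louis-Dorr, Heinrich and Wolf [1] observed that the iterative wavelet denoising of Starck and Bijaoui [2] is an outlier deletion scheme. Coefficients larger than $F$ standard deviations are removed, the standard deviation is recomputed, and the process is repeated. For generalized Gaussian coefficients they found a value of $F$, depending only on the shape of the law, that keeps the threshold from collapsing to zero. They proposed the retained points as a basis for parameter-free robust estimation. Lacaux *et al.* [3] later computed the exact critical multiplier in the same scalar model, with known parameters.

For vector data, the corresponding scheme uses the Mahalanobis distance [4], [5]. Dunagan and Vempala [6] bounded the mass that it removes in terms of the bit length of the data. Our question is how accurately the retained points estimate the covariance when the law is unknown and heavy-tailed and the dimension is large.

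Let $X_1,\dots,X_N$ be independent copies of $X\in\mathbb R^d$, with mean $\mu$ and invertible covariance $\Sigma$. We assume only that, for some $2<p\le4$ and $L\ge1$,

$$\big(\mathbb E|\langle X-\mu,v\rangle|^p\big)^{1/p}\le L\,(v^{T}\Sigma v)^{1/2}\quad\text{for all }v.\tag{1}$$

For $p=4$, this says that every projection has kurtosis at most $\kappa=L^4$. With $\|\cdot\|$ the operator norm, set

$$\operatorname{err}(\hat\Sigma)=\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-\mathrm{Id}\|,\qquad \varepsilon_*=L^2(d/N)^{1-2/p}.$$

For $p=4$, the rate $\sqrt{d/N}$ is attained by the estimators of Catoni [7], Abdalla and Zhivotovskiy [8], and Oliveira and Rico [9]. These involve an optimization over all directions, for which no polynomial-time algorithm is known. The efficient estimator of Ostrovskii and Rudi [10] loses a factor $\sqrt{\log d}$.

A second line of work [11]–[14] concerns the sample covariance itself. For $\mu=0$, $\Sigma=\mathrm{Id}$ and $N\ge2d$, Tikhomirov [14] bounded its error, with probability at least $1-1/d$, by

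$$C(p,L)\Big[\frac1N\max_i|X_i|^2+\Big(\frac dN\Big)^{1-2/p}\log^4\frac Nd\Big].\tag{2}$$

He obtained a bound without the logarithm when more than four moments are available; see [8] for a dimension-free version.

We prove that $d+1$ successive Mahalanobis deletions give error $O(\varepsilon_*)$ as soon as $\varepsilon_*$ is small, with failure probability polynomially small in $d$. For $L\ge2$, no estimator has a better rate. To our knowledge, no polynomial-time estimator was previously shown to reach this rate under (1) alone, even for $p=4$ and constant confidence.

Section II describes the algorithms. Section III proves the deviation inequality for subsamples. Section IV derives the convergence condition, the accuracy of the parameter-free method and the lower bound. Consequences and limitations are discussed in Section V.

## II. Iterative deletion in dimension $d$

Suppose first that $\mu=0$, as for wavelet coefficients. For $S\subset\{1,\dots,N\}$, write

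$$\Sigma_S=\frac1N\sum_{i\in S}X_iX_i^T,\qquad M_S=\max_{i\in S}|X_i|,$$

with $M_\emptyset=0$. As in [1], the divisor is $N$. Given a multiplier $F$, the *threshold algorithm* starts from the whole sample and proceeds as follows:

1) compute $\Sigma_S$;
2) delete every $i\in S$ with $X_i^T\Sigma_S^{-1}X_i>F^2$, using the pseudo-inverse if necessary;
3) repeat until nothing is deleted.

For $d=1$ this is the fixed-point descent of [1]. Call $S$ *stable* if step 2 would delete none of its points, that is, if

$$X_iX_i^T\preceq F^2\Sigma_S\quad\text{for all }i\in S.\tag{3}$$

Since $\Sigma_S$ increases with $S$, no point of a stable set is ever deleted. The algorithm therefore ends at the largest stable set $S(F)$, which increases with $F$ (compare [6]). It *collapses* if $\Sigma_{S(F)}=0$.

The *parameter-free algorithm* does not assume that the mean is known. It also starts from the whole sample:

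1) compute the ordinary mean $\hat\mu$ and covariance $\hat\Sigma$ of the retained points, with their number as divisor;
2) delete the point maximizing $(X_i-\hat\mu)^T\hat\Sigma^{-1}(X_i-\hat\mu)$, breaking ties by index;
3) repeat until $d+1$ points have been deleted, and return the updated $\hat\mu$ and $\hat\Sigma$.

This algorithm is affine equivariant. A rank-one update refreshes all distances in $O(Nd)$ operations, so the total cost is $O(Nd^2)$.

## III. A deviation inequality for all subsamples

In this section $X$ need not be centred, and $\Sigma=\mathbb EXX^T$. We assume that, for an integer $1\le k\le N$,

$$\mathbb E|\langle X,v\rangle|^p\le|v|^p\ \text{ for all }v,\qquad \mathbb E|X|^p\le k^{p/2}.\tag{4}$$

The ambient dimension plays no role. Put

$$\tau=(N/k)^{1/p},\qquad R=\tau\sqrt k .$$

Throughout the paper, $a\ge1$ is arbitrary, and $C,c$ denote positive constants depending only on $p$ and $a$. An event is *likely* if it has probability at least $1-(2k)^{-a}$. Since $a$ is arbitrary, a bounded number of such events may be intersected at the price of larger constants. We shall use the standard bound

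$$\mathbb P(\beta\ge x)\le(e\,\mathbb E\beta/x)^x\tag{5}$$

for a binomial variable $\beta$.

We treat projections below and above $\tau$ separately. The first step uses known tools: the Gaussian perturbation method of Catoni and Giulini [7], [15] and the counting argument of [9].

**Proposition 1** *Under (4), it is likely that for all unit vectors $v$,*

$$\#\{i:|\langle X_i,v\rangle|>\tau\}\le Ck,\tag{6}$$

$$\Big|\sum_{i=1}^N\min\big(\langle X_i,v\rangle^2,\tau^2\big)-Nv^T\Sigma v\Big|\le CR^2.\tag{7}$$

*Proof:* Let $\nu_v$ be the law of a pair $\theta=(\theta_1,\theta_2)$ of independent $\mathcal N(v,\mathrm{Id}/k)$ vectors. For unit $v$, $\mathrm{KL}(\nu_v\|\nu_0)=k$. Let $\mathbb E_v$ denote expectation over $X$ and an independent $\theta\sim\nu_v$.

For a fixed function $f$ with $|f|\le b$, it is likely that for all unit $v$,

$$\sum_i\int f(X_i,\theta)\,d\nu_v\le N\mathbb E_vf+\frac Nb\,\mathbb E_vf^2+(1+a)bk.\tag{8}$$

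Indeed, the variable

$$\int\exp\Big(\sum_i f(X_i,\theta)/b-N\ln\mathbb E\,e^{f(X,\theta)/b}\Big)d\nu_0$$

has mean one. It exceeds $e^{ak}$ with probability at most $e^{-ak}\le(2k)^{-a}$. Inequality (8) then follows from the entropy inequality $\int g\,d\nu_v\le\mathrm{KL}(\nu_v\|\nu_0)+\ln\int e^g d\nu_0$ and from $e^x\le1+x+x^2$ for $|x|\le1$.

Put $Y_j=\langle X,\theta_j\rangle$ and $Y=\max(|Y_1|,|Y_2|)$. Given $X$, the $Y_j$ are independent $\mathcal N(\langle X,v\rangle,|X|^2/k)$ variables. Hence $\mathbb E_vY_1Y_2=v^T\Sigma v$, and $\mathbb E_vY^p\le C$ by (4).

a) *Counting.* Let $\pi_i=\nu_v(|\langle X_i,\theta_1\rangle|>\tau)$. Applying (8) to the indicator of this event gives

$$\sum_i\pi_i\le CN\tau^{-p}+Ck\le Ck.$$

By symmetry of the Gaussian law, $\pi_i\ge1/2$ whenever $|\langle X_i,v\rangle|>\tau$. This proves (6).

b) *Truncated energy.* Let $\psi(y)=\max(-\tau,\min(y,\tau))$ and $f=\psi(Y_1)\psi(Y_2)$. Then

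$$|f|\le\tau^2,\qquad|f-Y_1Y_2|\le\tau^{2-p}Y^p,\qquad f^2\le\tau^{4-p}Y^p.$$

Since $N\tau^{2-p}=k\tau^2=R^2$, applying (8) to $f$ and $-f$ yields

$$\Big|\sum_im_i^2-Nv^T\Sigma v\Big|\le CR^2,\qquad m_i=\int\psi(\langle X_i,\theta_1\rangle)\,d\nu_v.$$

Now $\psi(y+t)+\psi(y-t)=2\psi(y)$ unless one of $|y\pm t|$ exceeds $\tau$. Therefore $|m_i-\psi(\langle X_i,v\rangle)|\le4\tau\pi_i$, and

$$\sum_i\big|m_i^2-\psi(\langle X_i,v\rangle)^2\big|\le8\tau^2\sum_i\pi_i\le CR^2.$$

This proves (7). ■

The main difficulty is the energy carried by the $O(k)$ large projections.

**Proposition 2** *Under (4), it is likely that every $S$ with $|S|\le k$ satisfies*

$$\Big\|\sum_{i\in S}X_iX_i^T\Big\|\le C(R^2+M_S^2).$$

Splitting a Gram matrix into blocks and working on dyadic scales goes back to Bourgain [16] and to [11]. The use of colouring and sparsification in this problem is due to Tikhomirov [14], and our random rounding is a form of Maurey's method [17]. The new ingredient is to charge each point, in the union bound, a cost that depends on its length. Long points are rare and hence cheap to specify, while short points are seldom selected by the rounding. As a result, $\log(N/k)$ never appears.

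*Proof:* The left side is at most $kM_S^2$, so we may assume that $k$ exceeds a constant depending on $p$ and $a$. Set

$$\gamma=\frac{p-2}{4p},\qquad\rho=Rk^{-\gamma},\qquad u_i=X_i/|X_i|,$$

with $u_i=0$ if $X_i=0$. Call $i$ *active* if $|X_i|>\tau$. Steps a) and b) define two events, and the rest of the proof takes place on their intersection.

a) *Few strongly aligned pairs.* The expected number of active indices is at most $Nk^{p/2}\tau^{-p}\le k^3$. Draw an arrow from $i$ to $j\ne i$ if $|\langle X_j,u_i\rangle|>\rho$. Given $X_i$, the number of arrows leaving $i$ is binomial with mean at most $N\rho^{-p}=k^{-p\gamma}$. It is therefore at least $\ell$ with probability at most $k^{-p\gamma\ell}$.

Take $\ell=\lceil(a+4)/(p\gamma)\rceil$. Outside an event of probability $k^{-a-1}$, fewer than $\ell$ arrows leave each active index.

b) *Cheap combinations have few large projections.* Let $\mathcal D$ be the set of powers of two in $[k^\gamma,2k)$. For $s\in\mathcal D$, define

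$$c_s(x)=\ln\frac{4k}s+p\ln_+\frac R{|x|},\qquad\tau_s=50\,(N/s)^{1/p},$$

where $c_s(0)=\infty$. For $z\in\mathbb Z^N$, define

$$v_z=\sum_iz_iu_i,\qquad\operatorname{cost}_s(z)=\sum_{i:\,z_i\ne0}|z_i|\,c_s(X_i).$$

We have $e^{-c_s(x)}\le1/2$ and, by (4),

$$N\,\mathbb Ee^{-c_s(X)}\le\frac s{4k}\cdot\frac{Nk^{p/2}}{R^p}=\frac s4.$$

Summing a geometric series in each coordinate gives

$$\sum_{z\in\mathbb Z^N}\mathbb Ee^{-\operatorname{cost}_s(z)}\le\big(1+4\,\mathbb Ee^{-c_s(X)}\big)^N\le e^s.$$

Hence $\sum_z\mathbb P(\operatorname{cost}_s(z)\le s)\le e^{2s}$.

Both $v_z$ and the cost depend only on the points in the support of $z$. Given these points, the number of other indices $j$ with $|\langle X_j,v_z\rangle|>\tau_s|v_z|$ is binomial with mean at most $s/2500$. By (5), it reaches $s/2$ with probability at most $(2e/2500)^{s/2}\le e^{-3s}$.

A union bound shows that, outside an event of probability $\sum_{s\in\mathcal D}e^{-s}\le2e^{-k^\gamma}$, all $s\in\mathcal D$ and all $z$ with $\operatorname{cost}_s(z)\le s$ satisfy

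$$\#\{j:z_j=0,\ |\langle X_j,v_z\rangle|>\tau_s|v_z|\}<s/2.\tag{9}$$

For large $k$, the failure probabilities in a) and b) sum to at most $(2k)^{-a}$.

c) *Reduction by colouring.* Fix $S$ with $|S|\le k$. Its inactive points contribute at most $k\tau^2=R^2$ to the norm. On the active points, every subgraph of the arrow graph has a vertex of total degree less than $2\ell$, so the graph can be coloured with $2\ell$ colours. It suffices to treat one colour class. We may thus assume that all points of $S$ are active and that

$$|\langle X_j,u_i\rangle|\le\rho\quad\text{for distinct }i,j\in S.\tag{10}$$

Put

$$A=\Big\|\sum_{i\in S}X_iX_i^T\Big\|^{1/2},\qquad B=\max(R,M_S),\qquad r_s=R\,(s/k)^{\gamma/2}.$$

Note that $s\tau_s^2=2500R^2(s/k)^{4\gamma}\le Cr_s^2$.

For $i\in S$ and $s\in\mathcal D$, the $i$th coordinate vector has cost at most $\ln(4k)+2\ln k\le k^\gamma\le s$, so (9) applies to $u_i$. Arrange the numbers $|\langle X_j,u_i\rangle|$, $j\in S\setminus\{i\}$, in decreasing order. For $t\in\mathcal D$, those of rank in $(t/2,t]$ are at most $\tau_t$. Fewer than $k^\gamma$ ranks precede these ranges, and (10) covers them. Consequently, if $J\subset S\setminus\{i\}$ and $|J|\le s\in\mathcal D$,

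$$\sum_{j\in J}\langle X_j,u_i\rangle^2\le k^\gamma\rho^2+\sum_{t\in\mathcal D,\ t\le s}t\tau_t^2\le Cr_s^2.\tag{11}$$

d) *Halving a block.* For disjoint $I,J\subset S$, let $G_{JI}=(\langle X_j,X_i\rangle)_{j\in J,i\in I}$. Put $\lambda_s=2+\ln(4k/s)$. We claim that if $|I|,|J|\le s\in\mathcal D$, then some $J'\subset J$ with $|J'|<s/2$ satisfies

$$\|G_{JI}\|\le\|G_{J'I}\|+Cr_s\big(A+B\sqrt{\lambda_s}\big).\tag{12}$$

Choose a unit vector $\alpha\in\mathbb R^I$ with $|G_{JI}\alpha|=\|G_{JI}\|$, and let $v=\sum_{i\in I}\alpha_iX_i$. Then $|v|\le A$ and $\sum_i|\alpha_i|\le\sqrt s$.

Set $h=4B\lambda_s/\sqrt s$. Independently for $i\in I$, round $\alpha_i|X_i|/h$ at random to a neighbouring integer $z_i$, without bias. Put $z_i=0$ for $i\notin I$, and $\tilde v=hv_z$. With expectations taken over the rounding only,

$$\mathbb E\tilde v=v,\qquad\operatorname{Var}z_i\le\mathbb E|z_i|=|\alpha_i||X_i|/h.$$

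Since $p\,t\ln_+(R/t)\le pR/e\le2R$ for all $t>0$, we have $|X_i|\,c_s(X_i)\le B\lambda_s$. It follows that

$$\mathbb E\operatorname{cost}_s(z)\le\frac{B\lambda_s\sqrt s}h=\frac s4,$$

$$\mathbb E|\tilde v-v|^2=\sum_ih^2\operatorname{Var}z_i\le hB\sqrt s=4B^2\lambda_s,$$

and, by (11),

$$\mathbb E\sum_{j\in J}\langle X_j,\tilde v-v\rangle^2=\sum_{i\in I}h^2\operatorname{Var}z_i\sum_{j\in J}\langle X_j,u_i\rangle^2\le CB^2\lambda_sr_s^2.$$

By Markov's inequality, some rounding makes each of these three quantities at most four times its bound. Fix it, and let

$$J'=\{j\in J:|\langle X_j,\tilde v\rangle|>\tau_s|\tilde v|\}.$$

The cost is at most $s$ and $z$ vanishes on $J$, so (9) gives $|J'|<s/2$. Writing $v=\tilde v+(v-\tilde v)$ in the rows indexed by $J\setminus J'$, we obtain

$$|G_{JI}\alpha|\le|G_{J'I}\alpha|+\sqrt s\,\tau_s|\tilde v|+CB\sqrt{\lambda_s}\,r_s.$$

As $|\tilde v|\le A+4B\sqrt{\lambda_s}$, this proves (12).

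e) *Summation.* Start from any disjoint $I,J\subset S$ and the largest $s\in\mathcal D$, which is at least $k$. Apply (12), transpose the block, and apply (12) again. Both index sets now have fewer than $s/2$ elements. Continue down through $\mathcal D$.

The last block has fewer than $k^\gamma$ rows and columns. By (10) its entries are at most $\rho B$ in absolute value, so its norm is at most $RB$. Moreover $\sum_{s\in\mathcal D}r_s\sqrt{\lambda_s}\le CR$, because $r_s$ decreases geometrically along the descent while $\lambda_s$ grows linearly. Thus

$$\|G_{JI}\|\le CR(A+B).$$

Finally, let $\alpha\in\mathbb R^S$ be a unit vector with $|\sum_i\alpha_iX_i|=A$. Let $I$ be a uniformly random subset of $S$, and let $J=S\setminus I$. Then

$$A^2=\sum_i\alpha_i^2|X_i|^2+4\,\mathbb E\,\alpha_J^TG_{JI}\alpha_I\le B^2+CR(A+B).$$

Since $R\le B$, we conclude that $A\le CB$. ■

**Theorem 1** *Under (4), with probability at least $1-(2k)^{-a}$, every $S\subset\{1,\dots,N\}$ satisfies*

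$$-\big(CR^2+|S^c|\,\tau^2\big)\mathrm{Id}\ \preceq\ N(\Sigma_S-\Sigma)\ \preceq\ C\big(R^2+M_S^2\big)\mathrm{Id}.$$

*Proof:* Fix a unit vector $v$. Omitting the indices of $S^c$ lowers the truncated sum in (7) by at most $|S^c|\tau^2$. This gives the lower bound.

For the upper bound, (7) controls the terms with $|\langle X_i,v\rangle|\le\tau$. By (6), the other indices of $S$ can be split into at most $C$ groups of size at most $k$. Proposition 2 applies to each group. ■

## IV. Convergence condition and optimal accuracy

Consider a vector with $\mathbb EXX^T=\mathrm{Id}$ and $\mathbb E|\langle X,v\rangle|^p\le L^p|v|^p$ for all $v$. Minkowski's inequality gives $\mathbb E|X|^p\le L^pd^{p/2}$. Hence $X/L$ satisfies (4) for every $d\le k\le N$. With $\varepsilon_k=L^2(k/N)^{1-2/p}$, Theorem 1 says that it is likely that, for all $S$,

$$\Big[1-C\varepsilon_k\Big(1+\frac{|S^c|}k\Big)\Big]\mathrm{Id}\preceq\Sigma_S\preceq\Big[1+C\varepsilon_k+\frac{CM_S^2}N\Big]\mathrm{Id}.\tag{13}$$

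If $S$ is stable, (3) implies $M_S^2\le F^2\|\Sigma_S\|$. Substituting in (13) and solving for $\|\Sigma_S\|$, we find that when $F^2/N\le c$,

$$\|\Sigma_S\|\le1+C(\varepsilon_k+F^2/N)\quad\text{for every stable }S.\tag{14}$$

This rules out masking: large sample points cannot inflate the covariance enough to protect one another from deletion.

**Theorem 2** *Assume (1) with $\mu=0$, and put*

$$\varepsilon(F)=L^p\Big(\frac d{F^2}\Big)^{p/2-1}+\frac{F^2}N.$$

*If $\varepsilon(F)\le c$, then with probability at least $1-(2d)^{-a}$ the threshold algorithm satisfies*

$$\operatorname{err}(\Sigma_{S(F)})\le C\varepsilon(F).$$

*Proof:* Condition (3) is invariant under invertible linear maps, so we take $\Sigma=\mathrm{Id}$. The geometric mean of the two terms of $\varepsilon(F)$, with weights $2/p$ and $1-2/p$, equals $\varepsilon_*$. Hence $\varepsilon_*\le\varepsilon(F)$.

Let $q=(L^2d/F^2)^{p/2}$, so that the first term of $\varepsilon(F)$ is $L^2q^{1-2/p}$. Taking $c\le1$ ensures $d\le N$ and $q\le1$. Thus $k=\max(d,\lceil Nq\rceil)$ is at most $N$, and $\varepsilon_k\le2\varepsilon(F)$.

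Let $S^*=\{i:|X_i|^2\le F^2/2\}$. The expected size of its complement is at most $4Nq\le4k$, so by (5) it is likely to be at most $Ck$. Then (13) gives

$$\Sigma_{S^*}\succeq(1-C\varepsilon(F))\,\mathrm{Id}\succeq\mathrm{Id}/2.$$

Therefore $S^*$ is stable, and $S(F)\supset S^*$. This gives the lower bound on $\Sigma_{S(F)}$. The upper bound is (14). ■

The choice $F^2=N\varepsilon_*$ gives $\varepsilon(F)=2\varepsilon_*$. Much smaller multipliers already prevent collapse, and we can identify the smallest order.

**Proposition 3** *Let $\Lambda=L^{2p/(p-2)}$.*

*a) Assume (1) with $\mu=0$. If $F^2\ge C\Lambda d$ and $N\ge C\Lambda d$, then $\Sigma_{S(F)}\succeq\Sigma/2$ with probability at least $1-(2d)^{-a}$.*

*b) For $L\ge2$, there is a centred law satisfying (1) for which any fixed $F$ with $F^2<c\Lambda d$ leads to collapse with probability tending to one as $N\to\infty$.*

*Proof:* a) Apply Theorem 2 with $F_0^2$ a large multiple of $\Lambda d$ and $N$ at least a large multiple of $F_0^2$. Then use the monotonicity of $S(F)$.

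b) Let $X=\xi g$, where $g$ is a standard Gaussian vector and $\xi$ is an independent Bernoulli variable of mean $q=(2/L)^{2p/(p-2)}$. The ratio of norms in (1) is at most $3^{1/4}q^{1/p-1/2}\le L$.

Almost surely, any set with $n\ge1$ nonzero points has rank $\min(n,d)$. The squared distances $X_i^T\Sigma_S^{-1}X_i$ of these points then sum to $N\min(n,d)$. Stability therefore requires $F^2\ge N\min(1,d/n)$. With probability tending to one, the sample has at most $2qN$ nonzero points. For $F^2<d/(2q)$ and large $N$, no stable set then contains a nonzero point. ■

The best multiplier depends on $p$ and $L$. Our main result shows that fixing the number of deletions removes the need to know either.

**Theorem 3** *Assume (1), with arbitrary mean $\mu$. If $\varepsilon_*\le c$, then with probability at least $1-(2d)^{-a}$ the parameter-free algorithm satisfies*

$$\operatorname{err}(\hat\Sigma)+|\Sigma^{-1/2}(\hat\mu-\mu)|\le C\,L^2\Big(\frac dN\Big)^{1-2/p}.$$

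*Proof:* By affine equivariance, take $\mu=0$ and $\Sigma=\mathrm{Id}$. Let $k=d+1$ and $Z_i=(1,X_i)\in\mathbb R^k$. For small $c$, we have $N\ge2k$. The $Z_i$ have identity second moment matrix, and their projections on unit vectors have $L_p$ norm at most $2L$. Thus (13) and (14) hold for

$$\Gamma_S=\frac1N\sum_{i\in S}Z_iZ_i^T,$$

with $\varepsilon_k$ replaced by $C\varepsilon_*$.

Let $S_0\supset\dots\supset S_k$ be the successive retained sets. Each omits at most $k$ points, so by (13),

$$\Gamma_{S_m}\succeq(1-C\varepsilon_*)\,\mathrm{Id}\succeq\mathrm{Id}/2,\qquad0\le m\le k.\tag{15}$$

If $D_i$ is the Mahalanobis distance of $X_i$ within $S_m$, block inversion gives

$$Z_i^T\Gamma_{S_m}^{-1}Z_i=\frac N{|S_m|}(1+D_i^2).$$

The algorithm therefore deletes the point that maximizes the left side.

For the analysis only, set $F^2=C_1N\varepsilon_*$, and call $i$ *long* if $|Z_i|^2>F^2/2$. Since $N\varepsilon_*=L^2d(N/d)^{2/p}$, the expected number of long indices is at most $CC_1^{-p/2}k$. By (5), for a large constant $C_1$ it is likely that there are at most $k$ of them. Two cases arise.

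a) *Some step deletes an index that is not long.* By (15), that index has $Z_i^T\Gamma_{S_m}^{-1}Z_i\le F^2$. It was the maximizer, so $S_m$ is stable for the vectors $Z_i$.

b) *All $k$ deleted indices are long.* Then $S_k$ contains no long index, and it is stable by (15).

In both cases $S_k$ is contained in a stable set. Hence (14) and (15) give $\|\Gamma_{S_k}-\mathrm{Id}\|\le C\varepsilon_*$.

The off-diagonal block of $\Gamma_{S_k}$ is $(1-k/N)\hat\mu$, which bounds the mean. For a unit vector $v$,

$$\Big(1-\frac kN\Big)v^T\hat\Sigma v=\min_{t\in\mathbb R}\ (t,v)^T\Gamma_{S_k}(t,v)\in[1-C\varepsilon_*,\,1+C\varepsilon_*].$$

Since $k/N\le2\varepsilon_*$, the theorem follows. ■

A standard argument based on Fano's inequality shows that the dependence on $N$, $d$ and $L$ is optimal.

**Proposition 4** *Let $L\ge2$ and $\varepsilon_*\le1$. For every estimator $\tilde\Sigma$, there is a centred law satisfying (1) under which $\operatorname{err}(\tilde\Sigma)\ge2^{-13}\varepsilon_*$ with probability at least $1/4$.*

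*Proof:* Let $V$ be a maximal $1/8$-separated subset of a ball of radius $1/2$ centred at a unit vector. Comparing volumes gives $|V|\ge4^d$. For distinct $v,w\in V$,

$$\|vv^T-ww^T\|\ge\tfrac12|v+w|\,|v-w|\ge1/16.$$

Put $q=d/(2N)$ and $b=Lq^{-1/p}/8$. For $v\in V$, let $X=g+b\xi g_v$, where $g\sim\mathcal N(0,\mathrm{Id})$, $g_v\sim\mathcal N(0,\mathrm{Id}+vv^T)$ and $\xi\sim\mathrm{Bernoulli}(q)$ are independent. Projections on unit vectors have variance at least one and $L_p$ norm at most $3^{1/4}(1+L/4)\le L$. Thus (1) holds.

The covariance is $\Sigma_v=(1+\eta)\mathrm{Id}+\eta vv^T$, where $\eta=qb^2$ lies in $[\varepsilon_*/128,\,1/64]$. These matrices have norm at most 2 and are $\eta/16$-separated.

By the data processing inequality, the divergence of the sample law from the one obtained with $v=0$ is at most

$$\frac{Nq}2\big(|v|^2-\ln(1+|v|^2)\big)\le0.3\,d.$$

By Fano's inequality, any rule for identifying $v$ fails, for some $v$, with probability at least

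$$1-\frac{0.3\,d+\ln2}{d\ln4}>\frac14.$$

Apply this to the rule selecting the $\Sigma_v$ nearest to $\tilde\Sigma$. When it fails, $\|\tilde\Sigma-\Sigma_v\|\ge\eta/32$, so $\operatorname{err}(\tilde\Sigma)\ge\eta/64$. ■

## V. Discussion

*1) Generalized Gaussian coefficients:* Suppose that the wavelet coefficients of $d$ channels are an unknown invertible mixture of $d$ independent generalized Gaussian variables of shape $u>0$. Then (1) holds with $p=4$ and

$$\kappa=L^4=\max\Big\{3,\ \frac{\Gamma(5/u)\,\Gamma(1/u)}{\Gamma(3/u)^2}\Big\}.$$

For $N\ge C\kappa d$, the condition $F^2\ge C\kappa d$ prevents collapse with probability at least $1-(2d)^{-a}$, whatever the mixing matrix. This is a finite-sample, multivariate counterpart of the shape-dependent bound in [1]. The error bound of Theorem 2 becomes

$$C\Big(\frac{\kappa d}{F^2}+\frac{F^2}N\Big).$$

Theorem 3 attains its minimal order $\sqrt{\kappa d/N}$ without estimating $u$.

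*2) The sample covariance:* Taking $S$ to be the whole sample and $k=d\le N$ in (13) gives, for isotropic data satisfying (1),

$$\Big\|\frac1N\sum_{i=1}^NX_iX_i^T-\mathrm{Id}\Big\|\le C\Big[\frac1N\max_i|X_i|^2+L^2\Big(\frac dN\Big)^{1-2/p}\Big]$$

with probability at least $1-(2d)^{-a}$. This removes the factor $\log^4(N/d)$ from (2) for all $2<p\le4$. In particular, the term $\sqrt{d/N}$, obtained in [14] for $p>4$, needs only four moments.

*3) Euclidean deletion:* Assume (1) with $\mu=0$, and let $k$ be an integer with $\operatorname{tr}\Sigma/\|\Sigma\|\le k\le N$. The vector $X/(L\|\Sigma\|^{1/2})$ then satisfies (4). By (5), it is likely that at most $k$ of the rescaled points have length above $CR$. If $S$ is obtained by deleting the $k$ longest points, Theorem 1 therefore gives

$$\|\Sigma_S-\Sigma\|\le CL^2\|\Sigma\|\,(k/N)^{1-2/p}$$

with probability at least $1-(2k)^{-a}$. For $p=4$, and with the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$ known up to a constant factor, one sorting step thus reaches the dimension-free rate of [8], [9] at this confidence level.

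*4) Limitations:* Our failure probabilities are polynomially small, whereas those of [7]–[9] are exponentially small. The estimators of [8], [9] also tolerate adversarial contamination. Here the outliers must come from the tails of the law: a planted group of at least $N/F^2$ identical points is stable, however far away it lies. Finally, the observations are assumed independent, the constants have not been optimized, and they deteriorate as $p$ approaches 2.

## VI. Conclusion

Under the moment condition (1), the convergence question of [1] has an answer in every dimension. For $L\ge2$, the squared multiplier needed to prevent collapse throughout the class is of order $L^{2p/(p-2)}d$. Once the sample size exceeds a constant multiple of the same quantity, deleting the most distant point $d+1$ times estimates the covariance at the minimax rate, with polynomially small failure probability. This requires no knowledge of the tails and the same order of computation as the sample covariance.
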